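# Global Convergence Rates for Analytic Variational Inequality Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast a variational inequality can be solved without any monotonicity or nonsingularity assumption. The feasible set is a fixed convex body in $\mathbb R^n$, the mapping is analytic with given bounds on its derivatives, and only evaluations of the mapping are counted. For $n\ge3$, the worst-case cost of reaching accuracy $\epsilon$ is $\Theta(\log^{n-1}(1/\epsilon))$. For $n=2$ it is determined up to a factor $\log\log(1/\epsilon)$. For $C^2$ convex constraints and every $n\ge2$, tracing the combined homotopy path from a given point, in a sufficiently narrow β-cone neighborhood, costs $\Theta(\log^{n}(1/\epsilon))$. Hence no global linear rate is uniform over this class when $n\ge3$, and path tracing is not an optimal way to solve the problem. The lower bounds hold for randomized algorithms that receive exact values and derivatives. Gevrey mappings are treated as well.

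**Mathematics Subject Classifications:** 90C33, 65H20, 65Y20, 68Q17

**Keywords:** variational inequality problems, combined homotopy, global linear convergence, analytic mappings, evaluation complexity

## 1 Introduction

Let $X\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. The variational inequality problem VI$(X,F)$ asks for a point of $X$ at which

$$\operatorname{gap}(x)=\max_{u\in X}\,(x-u)^TF(x)$$

vanishes. A point $x\in X$ with $\operatorname{gap}(x)\le\epsilon$ is called an $\epsilon$-solution. Throughout, $L=\ln(1/\epsilon)$.

In 1999, Lin and Li [12] treated sets $X=\{x:g(x)\le0\}$, with $g_1,\dots,g_m$ convex, by the combined homotopy

$$H(w,\mu)=\begin{pmatrix}(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^{(0)})\\ Yg(x)-\mu Y^{(0)}g(x^{(0)})\end{pmatrix}.\tag{1}$$

Here $w=(x,y)$, $Y=\operatorname{diag}(y)$, $X^0=\{x:g(x)<0\}$ and $w^{(0)}\in X^0\times\mathbb R^m_{++}$. In 2005, Xu, Yu and Feng [14] extended the method to unbounded sets. In 2010, Fan and Yan [7] followed the path by Newton steps in the β-cone neighborhood, which we take to be

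$$\mathcal N(\beta)=\{(w,\mu)\in X^0\times\mathbb R^m_{++}\times(0,1]:\|H(w,\mu)\|\le\beta\mu\}.$$

They proved global linear convergence when the inverse Jacobian is bounded by a constant $M$ on this neighborhood. Their guaranteed step length is of order $M^{-2}$, and $M$ is not controlled by the smoothness of $F$.

In 2026, Sun [13] obtained global linear convergence to nonsingular solutions without monotonicity, again with constants that depend on the problem. Karapetyants, Kolmogorov and Zapata [10] gave a locally superlinear endgame for polynomial systems of corank one. These results leave open what global rate can be guaranteed by smoothness alone.

For Lipschitz mappings the answer is known. The work of Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [5], and Chen and Teng [6] shows that Brouwer's problem on a grid of side $N$ takes $\Theta(N^{n-1})$ queries, even with randomization. Smooth hard instances appear in [3]. In such constructions one evaluation depends on only a few entries of a discrete instance. Analytic mappings do not have this locality: a change in one place affects every open set, and exact evaluations can be extrapolated.

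We consider the class $\mathcal F(s,R)$, $s,R\ge1$, of mappings that are smooth near $X$ and satisfy

$$|\partial^\alpha F_i(x)|\le R^{|\alpha|}(|\alpha|!)^s\qquad\text{for all }x\in X,\ \alpha,\ i.$$

Every mapping analytic near $X$ lies in some $\mathcal F(1,R)$ after division by a constant. The values $s>1$ give Gevrey classes.

An algorithm knows $X,s,R,\epsilon$. It may be adaptive and randomized, with measurable rules. An evaluation of order $k$ at $x\in X$ returns all $\partial^\alpha F(x)$ with $|\alpha|\le k$ exactly, and costs $\binom{n+k}{n}$. Thus a value costs $1$, and a value with its Jacobian costs $n+1$. All other computation is free.

Let $T_{\rm sol}$ be the least budget with which some algorithm finds an $\epsilon$-solution, with probability at least $1/2$, for every $F\in\mathcal F(s,R)$. Define $T_{\rm path}$ likewise for the task of finding a point with $\mu\le\epsilon$ in the connected component of $\mathcal N(\beta)$ that contains $(w^{(0)},1)$. For small $\epsilon$ we prove

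$$T_{\rm sol}=\Theta\big((RL^s)^{n-1}\big)\quad\text{if }s(n-1)>1,\qquad\qquad T_{\rm path}=\Theta\big((RL^s)^{n}\big).$$

The second formula assumes $C^2$ constraints, a fixed $w^{(0)}$ and a fixed, sufficiently small $\beta$. In the remaining case $n=2$, $s=1$, we obtain only $cRL\le T_{\rm sol}\le C(RL+L\ln L)$. These are worst-case statements about a class. They do not limit the asymptotic speed on one fixed problem.

The main new tool is Theorem 2. It approximates any bounded periodic Lipschitz mapping by a random trigonometric polynomial. Any $T$ exact evaluations of this polynomial can be simulated, with no error in distribution, from an expected $O(T)$ values of the original mapping. The closest analogues known to us are the lower bounds for low-degree extensions of Boolean functions in [1, 9], which do not require the extension to stay uniformly close to a given real function. Our upper bound combines bisection by topological degree [5, 11] with interpolation at Fekete points.

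Section 2 presents the algorithm. Section 3 establishes its rate and the lower bound for solving the problem. Section 4 treats the homotopy path, and Section 5 gives examples.

## 2 Algorithm

Let $\Pi$ be the projection onto $X$, let $D$ be the diameter of $X$, and put

$$r(x,v)=\|x-\Pi(x-v)\|.$$

This function is $1$-Lipschitz in $v$. With $x'=\Pi(x-F(x))$, the projection inequality gives $F(x)^T(x'-u)\le(x-x')^T(x'-u)$ for $u\in X$. Since $\|F\|\le\sqrt n$,

$$\operatorname{gap}(x)\le(D+\sqrt n)\,r(x,F(x)).\tag{2}$$

Given $\delta>0$, let $\ell\ge4$ be the least integer with $\sqrt n(1+\ell^n)e^{-\ell}\le\delta$, and set

$$h_*=(enR\ell^{s-1})^{-1}.$$

All cubes below are closed and parallel to the axes. The first lemma shows that small cubes need few samples.

**Lemma 1** *Let $F\in\mathcal F(s,R)$, let $S$ be a cube of dimension $j\le n$ and side $h\le h_*$, and let $q=\lceil \ell/(1+\ln(h_*/h))\rceil$. From at most $q^j$ values of $F$ in $S\cap X$ one can form a polynomial mapping $p_S$ with $\|p_S-F\|\le\delta$ on $S\cap X$.*

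**Proof.** Assume $S\cap X\ne\emptyset$. The restrictions to this set of the polynomials of degree less than $q$ form a space of dimension $\nu\le q^j$. Choose $\nu$ points that maximize the absolute value of the interpolation determinant. By Cramer's rule the Lagrange basis is bounded by $1$, so interpolation has norm at most $\nu$.

The set $S\cap X$ is convex and $q\le\ell$. A Taylor polynomial of degree $q-1$ therefore approximates $F_i$ on it with error at most

$$(nRh)^q(q!)^{s-1}\le\big(h/(eh_*)\big)^q\le e^{-\ell}.$$

The interpolant has error at most $\sqrt n(1+\nu)e^{-\ell}\le\delta$. ∎

Let $\tilde F$ be continuous on $X$, and let $Q$ be an $n$-dimensional cube whose boundary contains no solution of VI$(X,\tilde F)$. Write $\operatorname{ind}(\tilde F,Q)$ for the fixed point index of $x\mapsto\Pi(x-\tilde F(x))$ on $X\cap\operatorname{int}Q$, relative to $X$. We use its standard properties [2, §11]:

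- It equals $1$ if $X\subset\operatorname{int}Q$.
- It is additive when $Q$ is cut into subcubes with no solution on their boundaries.
- It is invariant under homotopies with no solution on $\partial Q$.
- If it is nonzero, then $Q$ contains a solution.

**Algorithm 2.1** (bisection with interpolation on the faces)

*Step 0 (Initialization).* Set $\delta=\epsilon/(4(D+\sqrt n))$ and $k=0$. Take a cube $Q_0$ of side $h_0$, depending only on $X$, with $X\subset\operatorname{int}Q_0$.

*Step 1 (Termination).* If $h_k\le2^{-\sqrt\ell}h_*$, form $p_{Q_k}$ and return a minimizer of $r(x,p_{Q_k}(x))$ over $Q_k\cap X$.

*Step 2 (Sampling).* Cut $Q_k$ into $2^n$ subcubes of side $h_{k+1}=h_k/2$. Cut every facet of every subcube into $\lceil h_{k+1}/h_*\rceil^{n-1}$ equal cubes $S$, and form each $p_S$. If $r(x,p_S(x))\le3\delta$ for some $S$ and some $x\in S\cap X$, return $x$.

*Step 3 (Selection).* Take a continuous $\tilde F$ on $X$ with $\|\tilde F-p_S\|\le3\delta$ on each $S\cap X$. Let $Q_{k+1}$ be a subcube with $\operatorname{ind}(\tilde F,Q_{k+1})\ne0$. Increase $k$ by one and go to Step 1.

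**Remark 1** Step 3 needs no evaluations. Two interpolants differ by at most $2\delta$ where their domains meet, so a partition of unity on small neighborhoods of these domains gives a suitable $\tilde F$.

## 3 Global convergence rate

We begin with the cost of the algorithm.

**Theorem 1** *For $F\in\mathcal F(s,R)$ and $\epsilon\le e^{-2}$, Algorithm 2.1 is well defined and returns an $\epsilon$-solution. It uses at most $C(RL^s)^{n-1}$ values of $F$ if $n\ge3$, and at most $C(RL^s+L\ln L)$ values if $n=2$. The constant depends only on $X$ and $s$.*

**Proof.** We show by induction that $\operatorname{ind}(F,Q_k)\ne0$. This holds for $k=0$. If Step 2 does not stop, then $r(x,p_S(x))>3\delta$ on every $S\cap X$. Every convex combination of $F$ and $\tilde F$ is within $3\delta$ of $p_S$ there, so it has no solution on the boundary of a subcube. Thus $F$ and $\tilde F$ have the same index on each subcube. By additivity, one of these indices is nonzero.

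A point returned in Step 2 has $r(x,F(x))\le4\delta$. In Step 1 the cube contains a solution, so the returned point has $r(x,F(x))\le2\delta$. Both are $\epsilon$-solutions by (2).

For the cost, note that $\ell=O(L)$. A pass through Step 2 with $h_{k+1}>h_*$ uses $O((\ell h_{k+1}/h_*)^{n-1})$ values. These bounds form a geometric series with sum $O((R\ell^s)^{n-1})$.

Number the remaining passes $i=0,1,\dots$. In pass $i$ we have $h_{k+1}\le2^{-i}h_*$ and $i<\sqrt\ell+1$. Lemma 1 then applies with $q\le3\ell/(1+i)$. The total cost of these passes is

$$O\Big(\ell^{n-1}\sum_{i<\sqrt\ell+1}(1+i)^{1-n}\Big).$$

This is $O(\ell^{n-1})$ for $n\ge3$ and $O(\ell\ln\ell)$ for $n=2$. Finally, Step 1 uses at most $(3\sqrt\ell)^n\le3^n\ell^{n-1}$ values. ∎

The lower bound requires some facts about trigonometric polynomials. Let $\mathcal T_d$ be the space of real trigonometric polynomials of period $1$ and degree at most $d$ in each variable. Put $b=2d+1$ and

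$$\langle v,v'\rangle=b^n\int_{[0,1]^n}vv',\qquad \|v\|_*^2=\langle v,v\rangle,\qquad \phi(x)=\prod_{i=1}^n\frac{\sin\pi bx_i}{b\sin\pi x_i}.$$

Write $\phi_z=\phi(\cdot-z)$, and let $Z$ be the grid $(3b)^{-1}\mathbb Z^n/\mathbb Z^n$. For $z\in Z$ define the local Hilbert norm $\|v\|_z=\|\phi_zv\|_*$.

**Lemma 2** *Let $v\in\mathcal T_d$.*

(i) *$v(x)=\langle v,\phi_x\rangle$ and $\|\phi_x\|_*=1$.*

(ii) *$|\phi|\le1$ and $|\phi(x)|\operatorname{dist}_\infty(x,\mathbb Z^n)\le1/(2b)$.*

(iii) *$\sum_{z\in Z}\phi_z^2=3^n$, and $\sum_{z\in Z}\phi_z^6$ is a constant $\kappa\ge1$. In particular, $\sum_z\|v\|_z^2=3^n\|v\|_*^2$.*

(iv) *$\sup|\phi_zv|\le2^{n/2}\|v\|_z$.*

**Proof.** The function $b^n\phi$ is the Dirichlet kernel, which gives (i) and $|\phi|\le1$. The rest of (ii) follows from $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$.

Since $6d<3b$, summing the translates over $Z$ of a member of $\mathcal T_{6d}$ gives $(3b)^n$ times its mean. This proves (iii), with $\kappa\ge1$ because $\phi(0)=1$.

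For (iv), apply the Cauchy–Schwarz inequality to the at most $(4d+1)^n\le(2b)^n$ Fourier coefficients of $\phi_zv$. ∎

Fix $\sigma\in(0,1]$. Let $\xi$ be a centered Gaussian element of $\mathcal T_d$ with covariance $\sigma^2I$. We encode a number $a\in[0,1]$ by reweighting the law of $\xi$ so that it concentrates near $\pm a\phi_z$. Using both signs will remove the first-order dependence of the observations on $a$.

**Lemma 3** *Put $K=2\sigma^{-2}e^{1/(2\sigma^2)}$. For $z\in Z$ and $a\in[0,1]$ there is an even function $f=f_{z,a}$ on $\mathcal T_d$, jointly continuous in $a$ and its argument, such that $0\le f\le K$, $\mathbb Ef(\xi)=1$, and*

$$\Big|\tfrac12\big(f(v+v')+f(v-v')\big)-f(v)\Big|\le K\|v'\|_z^2.\tag{3}$$

*Moreover, $f(v)>0$ implies $\|v-a\phi_z\|_z\le2\sigma$ or $\|v+a\phi_z\|_z\le2\sigma$.*

**Proof.** Let $\chi(v)=(1-\|v\|_z^2/(4\sigma^2))_+^2$. Its gradient is $2\sigma^{-2}$-Lipschitz in the norm $\|\cdot\|_z$.

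Lemma 2(i) gives $\mathbb E\xi(x)^2=\sigma^2$, hence $\mathbb E\|\xi\|_z^2=\sigma^2$. Jensen's inequality yields $\mathbb E\chi(\xi)\ge9/16$. Shifting the Gaussian density and using that $\chi$ is even, we obtain

$$\mathbb E\chi(\xi\pm a\phi_z)=e^{-a^2/(2\sigma^2)}\,\mathbb E\big[\chi(\xi)\cosh(a\langle\xi,\phi_z\rangle/\sigma^2)\big]\ge\tfrac12e^{-1/(2\sigma^2)}.$$

Take $f(v)$ to be $\chi(v-a\phi_z)+\chi(v+a\phi_z)$ divided by its Gaussian mean. ∎

**Theorem 2** *For $0<\gamma<1$ there is $C=C(n,\gamma)$ with the following property. Let $\lambda\ge1$, and let $G:\mathbb R^n\to[-1,1]^n$ be $1$-periodic in each variable and $\lambda$-Lipschitz in the maximum norm. There is a random trigonometric polynomial mapping $P$, of degree at most $C\lambda$ in each variable, such that:*

(i) *Every realization satisfies $\|P(x)-G(x)\|_\infty\le\gamma$ for all $x$.*

(ii) *For every algorithm with budget $T$, even one that evaluates anywhere in $\mathbb R^n$, there is a randomized procedure whose output has the same distribution as the output of the algorithm on $P$. The procedure has access to $G$ only through its values, and it reads at most $CT$ of them in expectation.*

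**Proof.** Take $d=\lceil3^n\lambda/\gamma\rceil$ and $\sigma=\gamma/(24\cdot3^n2^{n/2})$. Call a pair $j=(z,i)\in Z\times\{1,\dots,n\}$ a *site*, and put $a_j=\sqrt{(1+G_i(z))/2}$. Draw independent $\xi_j\in\mathcal T_d$, where $\xi_j$ has density $f_{z,a_j}$ with respect to the law of $\xi$. Define

$$P_i=-1+\frac2\kappa\sum_{z\in Z}\phi_z^4\,\xi_{(z,i)}^2\ \in\mathcal T_{6d}.\tag{4}$$

*Approximation.* Put $\gamma'=\gamma/(12\cdot3^n)$. By Lemmas 2(iv) and 3, $\phi_z\xi_j$ is uniformly within $\gamma'$ of one of the functions $\pm a_j\phi_z^2$. Hence $|(\phi_z\xi_j)^2-a_j^2\phi_z^4|\le3\gamma'$. By Lemma 2(iii),

$$\Big|P_i-\frac1\kappa\sum_zG_i(z)\phi_z^6\Big|\le6\cdot3^n\gamma'=\frac\gamma2.$$

By Lemma 2(ii) and (iii), the weighted average on the left differs from $G_i$ by at most $3^n\lambda/(2b)\le\gamma/2$. This proves (i).

*Reduction to linear observations.* Fix the random seed of the algorithm. By (4), an evaluation of order $k$ at $x$ is determined by the numbers $\partial^\alpha\xi_j(x)$ with $|\alpha|\le k$. These come from $\binom{n+k}n$ linear functionals on $\mathcal T_d$, and the functionals are the same for every site.

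Orthonormalize the functionals as they occur, omit dependent ones, and add unused ones at the end if necessary. Replacing $T$ by $\min(T,\dim\mathcal T_d)$, it suffices to simulate the following process. In round $t=1,\dots,T$, the history determines a unit vector $v_t\in\mathcal T_d$ orthogonal to $v_1,\dots,v_{t-1}$. Then $\omega_{j,t}=\langle\xi_j,v_t\rangle$ is observed for all sites $j$.

For $j=(z,i)$ put

$$\bar\xi_{j,t}=\sum_{k\le t}\omega_{j,k}v_k,\qquad \tau_{j,t}=\sigma^2\sum_{k\le t}\|v_k\|_z^2,\qquad U_{j,t}=\|\bar\xi_{j,t}\|_z^2+\tau_{j,t}.$$

Lemma 2(iii) shows that every history satisfies

$$\sum_j\tau_{j,T}=n3^n\sigma^2T.\tag{5}$$

*Likelihoods.* As a reference law, let all $\xi_j$ be independent copies of $\xi$. By induction on $t$, the observations are then independent $N(0,\sigma^2)$ variables. Given the history up to round $t$, the $\xi_j$ are independent and distributed as $\bar\xi_{j,t}+\xi^\perp$. Here $\xi^\perp$ is the component of a fresh copy of $\xi$ orthogonal to $v_1,\dots,v_t$.

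The true history therefore has density $\prod_j\Lambda_{j,t}(a_j)$ with respect to the reference law, where

$$\Lambda_{j,t}(a)=\mathbb E_{\xi^\perp}f_{z,a}(\bar\xi_{j,t}+\xi^\perp)\le K.$$

Among the observations of round $t$, this factor involves only $\omega_{j,t}$. Its Gaussian mean in that variable is $\Lambda_{j,t-1}(a)$, and $\Lambda_{j,0}=1$.

Fix a history and let $\Psi(v)=\mathbb E_{\xi^\perp}f_{z,a}(v+\xi^\perp)$. This function is even, so (3) gives $|\Psi(v)-\Psi(0)|\le K\|v\|_z^2$. Average this inequality over a centered Gaussian $v$ with covariance $\sigma^2I$ on the span of $v_1,\dots,v_t$. The mean of $\Psi(v)$ is $1$, so $|1-\Psi(0)|\le K\tau_{j,t}$. Consequently

$$|\Lambda_{j,t}(a)-1|\le KU_{j,t}\qquad\text{for all }a\in[0,1].\tag{6}$$

*Simulation.* We use a sequential form of maximal coupling. Let $q_{j,t}=\min_a\Lambda_{j,t}(a)$, and let $\bar q_{j,t}$ be its Gaussian mean in $\omega_{j,t}$. Both are functions of the history that do not involve $G$, and $\bar q_{j,t}\le q_{j,t-1}$.

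Initially all sites are *closed*. In round $t$ treat the sites independently as follows, with all densities taken relative to $N(0,\sigma^2)$.

- A closed site stays closed with probability $\bar q_{j,t}/q_{j,t-1}$. Otherwise it is *opened* permanently, and $a_j$ is read from one value of $G$.
- A site that is still closed draws $\omega_{j,t}$ with density $q_{j,t}/\bar q_{j,t}$.
- An open site draws $\omega_{j,t}$ with density $(\Lambda_{j,t}(a_j)-q_{j,t})/(\Lambda_{j,t-1}(a_j)-\bar q_{j,t})$.

We claim that after round $t$ the history and the set $J$ of open sites have joint density

$$\prod_{j\notin J}q_{j,t}\prod_{j\in J}\big(\Lambda_{j,t}(a_j)-q_{j,t}\big).\tag{7}$$

This is true for $t=0$. Suppose it holds for $t-1$. After the opening decisions, site $j$ has weight $\bar q_{j,t}$ if closed and weight $\Lambda_{j,t-1}(a_j)-\bar q_{j,t}$ if open. Multiplication by the sampling densities gives (7). A rule with a zero denominator is invoked with probability zero.

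Summing (7) over $J$ gives the true density of the history, so the simulation is exact. Formulas (6) and (7) also give

$$\Pr(j\text{ is open}\mid\text{history})=1-\frac{q_{j,T}}{\Lambda_{j,T}(a_j)}\le\min(1,4KU_{j,T}).\tag{8}$$

*Number of open sites.* Fix $j$, and let $\mathbb E$ refer to the true law of the history. Let $\mathbb E^0$ refer to the law in which $\xi_j$ is Gaussian and all other sites keep their true laws. Up to round $t$, the first law has density $\Lambda_{j,t}(a_j)\le K$ with respect to the second. Under the second law, $\omega_{j,t}$ is $N(0,\sigma^2)$ given the past. Hence $\|\bar\xi_{j,t}\|_z^2-\tau_{j,t}$ is a martingale under that law.

Let $\theta$ be the first $t$ with $4KU_{j,t}\ge1$, or $T$ if there is none. By (8) and optional stopping,

$$\Pr(j\text{ is open})\le4K\,\mathbb EU_{j,\theta}\le4K^2\,\mathbb E^0U_{j,\theta}=8K^2\,\mathbb E^0\tau_{j,\theta}.$$

The event $\{\theta\ge t\}$ and the vector $v_t$ are determined before round $t$. On this event $\Lambda_{j,t-1}(a_j)\ge3/4$, by (6). Therefore

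$$\mathbb E^0\tau_{j,\theta}=\sigma^2\sum_{t=1}^T\mathbb E^0\big[\mathbf 1_{\theta\ge t}\|v_t\|_z^2\big]\le\tfrac43\,\mathbb E\tau_{j,T}.$$

Summing over $j$ and using (5), the expected number of open sites is at most $11n3^nK^2\sigma^2T$. This proves (ii). ∎

The next lemma places these polynomials in our class. Choose $A$ with $X\subset[-A,A]^n$, and put $\eta=\sqrt\epsilon/2$.

**Lemma 4** *Fix $0<\gamma\le1/2$ and $C_0>0$. There is $c_0>0$, independent of $R$ and $\epsilon$, such that the following holds whenever $N=\lfloor c_0RL^s\rfloor\ge1$. Let $G:\mathbb R^n\to[-1,1]^n$ be $C_0N$-Lipschitz and vanish outside $(-2A,2A)^n$. Let $P$ be given by Theorem 2, after rescaling, for the $4A$-periodic extension of $G$. Then $\eta(P-u)\in\mathcal F(s,R)$ for every constant vector $u$ with $\|u\|_\infty\le1/2$.*

**Proof.** The components of $P-u$ are bounded by $2$ and have degree $O(N)$. For $|\alpha|=k$, Bernstein's inequality and the bound $t^k\le k!\,e^t$ give

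$$|\partial^\alpha(P_i-u_i)|\le2(C_1N)^k\le2R^k(k!)^s\exp\big(s(C_1N/R)^{1/s}\big).$$

With $c_0=(2s)^{-s}/C_1$, the exponential is at most $\epsilon^{-1/2}$. ∎

We need one published lower bound. Call $f:\{1,\dots,N\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ *admissible* if $k+f(k)$ always lies in the grid, and $\|f(k)-f(k')\|_\infty\le1$ whenever $\|k-k'\|_\infty\le1$. Every admissible function has a zero.

**Theorem** (Chen and Teng [6]) *For fixed $n\ge2$ and large $N$, every randomized algorithm that finds a zero of each admissible function makes an expected $\Omega(N^{n-1})$ queries on some such function.*

We can now prove the main result.

**Theorem 3** *Let $n\ge2$ and $s\ge1$. There are $c,C,\epsilon_0>0$, depending only on $X$ and $s$, such that the following hold for $R\ge1$ and $\epsilon\le\epsilon_0$.*

(i) *$T_{\rm sol}\ge c(RL^s)^{n-1}$.*

(ii) *If $s(n-1)>1$, then also $T_{\rm sol}\le C(RL^s)^{n-1}$. In this case there are no constants $C'$ and $\vartheta<1$ such that every budget $T$ suffices to reach gap $C'\vartheta^T$, with probability at least $1/2$, on all of $\mathcal F(s,R)$.*

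(iii) *For fixed $R$ and sufficiently small $\epsilon$, the bound in (i) holds even if success is required only for mappings whose solutions $x^*$ are all interior and satisfy $\|F'(x^*)^{-1}\|\le1/\epsilon$.*

**Proof.** (i) Translate $X$ so that $[-3\rho,3\rho]^n\subset X\subset[-A,A]^n$ with $\rho>0$. Let $f$ be admissible. Map its grid affinely onto $[-\rho,\rho]^n$, and let $\bar f$ be the multilinear interpolant on the cells.

No cell carries both $e_i$ and $-e_i$. Hence $\|\bar f\|_1=1$ on every cell without a zero vertex. Also $\pm\bar f_i\le0$ on the face $x_i=\pm\rho$. With $t=\|x\|_\infty/\rho$, define

$$G(x)=\begin{cases}-\bar f(x),&t\le1,\\ -(2-t)\bar f(x/t)+(t-1)x/\|x\|_\infty,&1\le t\le2,\\ x/\|x\|_\infty,&t\ge2.\end{cases}$$

Multiply $G$ by $\min(1,(2-\|x\|_\infty/A)_+)$, which does not change it on $X$. The result is $O(N)$-Lipschitz, and each of its values needs at most $2^n$ values of $f$.

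Take $N$ and $P$ from Lemma 4 with $\gamma=1/(16n)$. Draw $u$ uniformly from $[-\gamma,\gamma]^n$, independently of $P$, and put $F=\eta(P-u)$. Then $F\in\mathcal F(s,R)$ and $\|F/\eta-G\|_\infty\le1/(8n)$ on $X$. For small $\epsilon_0$ we also have $\epsilon\le\eta\rho/(8n)$.

Let $x$ be an $\epsilon$-solution. If $t\ge2$, then

$$\operatorname{gap}(x)\ge x^TF(x)\ge\tfrac78\eta\|x\|_\infty>\epsilon.\tag{9}$$

So $t<2$, and the points $x\pm\rho e_i$ lie in $X$. This gives $\rho\|F(x)\|_\infty\le\epsilon$, and hence $\|G(x)\|_\infty\le1/(4n)$.

If $1<t<2$, a coordinate with $|x_i|=\|x\|_\infty$ satisfies $\operatorname{sign}(x_i)G_i(x)\ge t-1$. Thus $t-1\le1/(4n)$, and $(2-t)\|\bar f(x/t)\|_\infty\le1/(2n)$. In this case, and also when $t\le1$, we get

$$\|\bar f(x/\max(1,t))\|_1<1.$$

A cell containing $x/\max(1,t)$ therefore has a zero vertex.

Now take an algorithm with budget $T$, simulate it on $F$ by Theorem 2, and inspect the vertices of this cell. The trial finds a zero of $f$ with probability at least $1/2$, using an expected $O(T+1)$ queries. Repeating independent trials until a zero is found also takes an expected $O(T+1)$ queries. The theorem of Chen and Teng gives $T=\Omega(N^{n-1})$, which proves (i).

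(ii) The upper bound is Theorem 1, since $L\ln L=O(L^s)$ for $s>1$. A uniform linear rate would give $T_{\rm sol}=O(L)$, contradicting (i).

(iii) By (9), all solutions of the constructed problem lie in $(-2\rho,2\rho)^n$. They are therefore interior zeros of $F$. Let $S$ be the part of this cube where the least singular value of $P'$ is at most $2\sqrt\epsilon$. Since $\|P'\|=O(N)$, the area formula gives

$$\operatorname{vol}P(S)\le\int_S|\det P'|=O(\sqrt\epsilon\,N^{n-1}).$$

For fixed $R$ this tends to zero with $\epsilon$. So for small $\epsilon$ we have $u\notin P(S)$ with probability at least $1/2$. On that event every solution satisfies $\|F'(x^*)^{-1}\|\le1/(2\eta\sqrt\epsilon)=1/\epsilon$. Each trial in (i) now succeeds with probability at least $1/4$, which changes only the constant. ∎

## 4 Tracing the homotopy path

We next show that following the path of (1) costs as much, up to a constant, as approximating $F$ on all of $X$.

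**Theorem 4** *Let $n\ge2$ and $s\ge1$. Let $X=\{g\le0\}$ be compact, with each $g_i$ convex and $C^2$ on $\mathbb R^n$, and fix $w^{(0)}\in X^0\times\mathbb R^m_{++}$. There is $\beta_1>0$ such that, for each fixed $\beta\in(0,\beta_1]$,*

$$c(RL^s)^n\le T_{\rm path}\le C(RL^s)^n\qquad(R\ge1,\ \epsilon\le\epsilon_0).$$

*The positive constants $c,C,\epsilon_0$ depend only on $g,w^{(0)},s,\beta$. The upper bound is attained deterministically.*

**Proof.** Put $b_i=-y_i^{(0)}g_i(x^{(0)})>0$ and

$$B(x)=-\sum_ib_i\ln(-g_i(x)),\qquad V_\mu(x)=x-x^{(0)}+(1-\mu)\nabla B(x).$$

*Upper bound.* Take $\delta=\beta\epsilon/4$ in Lemma 1, and cover $X$ by $O(h_*^{-n})$ cubes of side $h_*$. As in Remark 1, $O((RL^s)^n)$ values give a continuous $\tilde F$ with $\|\tilde F-F\|\le\beta\epsilon$ on $X$.

For $\mu\in[\epsilon,1]$, let $\Phi_\mu(x)$ minimize

$$\tfrac12\|u-x^{(0)}\|^2+\tfrac{1-\mu}{\mu}\tilde F(x)^Tu+(1-\mu)B(u)$$

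over $u\in X^0$. This mapping is continuous in $(x,\mu)$, and $\Phi_1\equiv x^{(0)}$. Continuity at $\mu=1$ follows by comparison with $u=x^{(0)}$, because $B$ is bounded below.

Browder's theorem [4] states that a continuous family of self-maps of a compact convex set, parametrized by a closed interval, has a connected set of fixed points meeting both ends of the interval. On such a set put $y_i=-\mu b_i/g_i(x)$. These points solve (1) with $\tilde F$ in place of $F$, so they satisfy $\|H\|\le\beta\epsilon\le\beta\mu$. The set contains $(w^{(0)},1)$. Return one of its points with $\mu=\epsilon$.

*A long tube.* For the lower bound we use a vector field built around a tube, in the manner of [8], and cut the tube at one hidden place.

Let $h=1/(10N)$. Take a polygonal line that starts at $e_n$ and then visits every point

$$e_n+10hk,\qquad k\in\{0,\dots,N-1\}^{n-1}\times\{1,\dots,N\},$$

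once, along grid edges. It has $N^n$ edges. Denote their midpoints by $p_1,\dots,p_{N^n}$ and the last vertex by $p_*$.

Round the corners by quarter circles of radius $2h$. The closed normal discs of radius $h$ are disjoint and form a tube. Transport the frame $e_1,\dots,e_{n-1}$ along the curve, keeping it constant on segments and rotating it with each arc. A point of the tube then has a normal coordinate $hz$ with $\|z\|\le1$.

On the half-space of points $v=(v',v_n)$ with $v_n\le1$, put $z=v'/\max(h,1-v_n)$. The two definitions agree on the first disc. On the tube and the half-space define

$$E(v)=\big((1-\|z\|)_+\,z,\ \min(1,2\|z\|-1)\big),$$

and put $E=e_n$ elsewhere. Then $\|E\|\ge3/16$, and $E$ is continuous except across the last disc. With $\psi_p(v)=\min(1,(2-\|v-p\|/h)_+)$, define

$$E_j=E+(\psi_{p_j}+\psi_{p_*})(e_n-E).$$

This field is $O(N)$-Lipschitz and takes values in $[-1,1]^n$.

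Let $D_j$ be the ball of radius $2h$ about $p_j$. These balls are disjoint. Let $W_j$ be the part of the tube from $p_j$ to $p_*$, and let $\rho_1=\sqrt n+3$. The construction has two properties.

(a) Outside $W_j\cup D_j$ we have $E_j=E$, so $\|E_j\|\ge3/16$.

(b) On $\Sigma_j=\partial W_j\cup\{\|v\|=\rho_1\}$ we have $\|E_j\|\ge3/16$ and
$$\big\|E_j/\|E_j\|+v/\|v\|\big\|\ge c_1,$$
where $c_1>0$ depends only on $n$.

To check (b), note that $E_j=e_n$ and $v_n\ge1$ on $\partial W_j$. On the sphere, $E_j$ is continuous and independent of $N$ and $j$. Its first $n-1$ components are a nonnegative multiple of $v'$ there, and it points outward at both poles. It is thus never a negative multiple of $v$, and compactness gives $c_1$.

*Placement in $X$.* The mapping $V_0$ is the gradient of a strongly convex $C^2$ function that tends to infinity at $\partial X$. It is therefore a $C^1$ diffeomorphism from $X^0$ onto $\mathbb R^n$.

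Every zero of $V_\mu$, $0\le\mu\le1$, minimizes $\frac12\|x-x^{(0)}\|^2+(1-\mu)B(x)$. Hence it lies in the compact set $\{B\le B(x^{(0)})\}$. Choose $\rho_0$ larger than the maximum of $\|V_0\|$ on that set, and put $v(x)=V_0(x)/\rho_0$. Define

$$G(x)=\min\big(1,(\rho_1+1-\|v(x)\|)_+\big)\,E_j(v(x))$$

on $X^0$, and $G=0$ elsewhere. Then $G$ is $O(N)$-Lipschitz. Take $N$ and $F=\eta P$ from Lemma 4, with $\gamma$ small in terms of $n$ and $c_1$.

*Confinement of the neighborhood.* Let $(w,\mu)\in\mathcal N(\beta)$ with $\|v(x)\|\le\rho_1$. Then $x$ lies in a fixed compact subset of $X^0$. The second block of (1) gives $\nabla g(x)y=\mu(\nabla B(x)+O(\beta))$. The first block then gives

$$(1-\mu)F(x)=-\mu\big(V_\mu(x)+O(\beta)\big).\tag{10}$$

On the compact set $1\le\|v(x)\|\le\rho_1$, the norm of $V_\mu(x)$ has a positive lower bound independent of $\mu$. For small $\beta$, (10) forces $\mu=O(\eta)$ there. Since $V_\mu=V_0+O(\mu)$, it follows that $P(x)\neq0$ and

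$$\big\|P(x)/\|P(x)\|+v(x)/\|v(x)\|\big\|=O(\beta+\eta).$$

If $\beta_1,\gamma,\epsilon_0$ are small, this contradicts (b) whenever $v(x)\in\Sigma_j$.

Since $\|v(x^{(0)})\|<1$, the component of the starting point is confined to $\|v(x)\|<\rho_1$, $v(x)\notin W_j$. At a point of this component with $\mu\le\epsilon$, (10) gives $\|P(x)\|=O(\sqrt\epsilon)$. By (a), $v(x)\in D_j$. A successful output therefore identifies $j$.

*Counting.* One value of $G$ is determined by the answer to one question of the form "is $j=j'$?". Simulate an algorithm with budget $T$ by Theorem 2, check its candidate with one more question, and repeat until the answer is yes. This takes an expected $O(T+1)$ questions.

For uniformly distributed $j$, the probability of a positive answer within $k$ questions is at most $k/N^n$. Hence at least $N^n/2$ questions are needed on average, and $T=\Omega(N^n)$. ∎

**Remark 2** The algorithm of [7] uses only values and Jacobians, so it falls within our model. Theorem 4 applies to any variant that must end in the component of its starting point. For a variant that may jump between components, Theorem 3 still bounds the cost of finding an $\epsilon$-solution.

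## 5 Examples

We report no numerical experiments. The results concern evaluations only, and their constants grow rapidly with $n$.

**Example 5.1** (Brouwer fixed points) Let $X$ be the unit ball, and consider self-maps $\Phi$ of $X$ with $F=\mathrm{id}-\Phi\in\mathcal F(s,R)$. Then $r(x,F(x))=\|x-\Phi(x)\|$, so Algorithm 2.1 returns a point with $\|x-\Phi(x)\|\le\epsilon$.

Conversely, the mappings in the proof of Theorem 3 give self-maps for small $\epsilon$. If $\|x\|_\infty<2\rho$, then $x-F(x)\in[-3\rho,3\rho]^n$. Otherwise (9) gives

$$\|x-F(x)\|^2\le\|x\|^2-3\eta\rho+4n\eta^2\le1.$$

Also $\operatorname{gap}(x)\le2\|F(x)\|$. Thus for $n\ge3$, $s=1$ and fixed $R$, finding an $\epsilon$-fixed point costs $\Theta(\log^{n-1}(1/\epsilon))$.

**Example 5.2** Table 1 lists the worst-case costs for fixed $R$. The last column is under the assumptions of Theorem 4. A uniform linear rate would correspond to $O(L)$.

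Table 1: Worst-case evaluation costs, with $L=\ln(1/\epsilon)$

| class | dimension | finding an $\epsilon$-solution | tracing the path |
|---|---|---|---|
| analytic | $n=2$ | $\Omega(L)$ and $O(L\ln L)$ | $\Theta(L^2)$ |
| analytic | $n\ge3$ | $\Theta(L^{n-1})$ | $\Theta(L^n)$ |
| Gevrey, $s>1$ | $n\ge2$ | $\Theta(L^{s(n-1)})$ | $\Theta(L^{sn})$ |

Whether the factor $\ln L$ in the first row is necessary is left open.
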